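\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\lsc}{\Phi_{lsc}^{\mathbb{R}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Four}{\mathcal{F}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\mom}{mom}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}[lemma]{Assumption}

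\title{Vanishing duality gap for separable abstract convex functions coupled by pseudorandom convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study duality with quadratic multipliers for the problem $\min F(x)+G(Lx)$ on $\R^N$, where $F$ and $G$ are separable and both may be nonconvex. The integrands vary slowly with the coordinate, the first has a compact domain, and the second is a quadratic plus a Lipschitz function. We prove that the duality gap per coordinate tends to zero as $N\to\infty$ if $L$ is a pseudorandom convolution. Examples are filters with independent random phases and, suitably normalized on constants, the Radon transform of the projective plane over a finite field and the Walsh--Hadamard transform. The conclusion fails for linear multipliers, for the identity and for random orthogonal matrices. The main step shows that any two centred laws with the same covariance are, asymptotically, the value distributions of a function on a finite field and of its Fourier transform.
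\end{abstract}

\section{Introduction}
We are interested in the composite problem
\begin{equation}\label{CP}
P_N=\min_{x\in\R^N}F_N(x)+G_N(L_Nx),\tag{CP}
\end{equation}
where $L_N$ is an $N\times N$ matrix and
\[
F_N(x)=\frac1N\sum_{t=0}^{N-1}f(t/N,x_t),\qquad G_N(y)=\frac1N\sum_{t=0}^{N-1}g(t/N,y_t).
\]
Neither $f$ nor $g$ is assumed to be convex, and $f$ may encode constraints such as $x_t\in\{-1,1\}$. Abstract convexity \cite{Rub} replaces linear multipliers by the class $\lsc$ of functions $\psi(y)=-a\|y\|^2+\langle u,y\rangle$ with $a\in\R$. This leads to the saddle point problem
\begin{equation}\label{SP}
\inf_{x}\sup_{\psi\in\lsc}\mathcal L(x,\psi),\qquad \mathcal L(x,\psi)=F_N(x)+\psi(L_Nx)-(G_N)^*_\Phi(\psi).\tag{SP}
\end{equation}
Bednarczuk and Tran \cite{BT} adapt the Chambolle--Pock method \cite{ChP} to such problems, for a convex outer function or for the identity operator, in order to reach global minimizers. Their convergence proofs start from a saddle point, so they need the duality gap to be zero. Criteria for this are given in \cite{BS,BTdual}, but they have to be checked for the functions at hand, and for $L_N=\mathrm{Id}$ very simple nonconvex pairs have a positive gap.

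\emph{The purpose of this paper is to find operators $L_N$ for which quadratic multipliers close the gap asymptotically, however nonconvex $f$ and $g$ are.}

The usual sources of a small duality gap do not apply to \eqref{CP}. The Shapley--Folkman estimates \cite{AE,DT} need the number of coupling constraints to be small compared with $N$, whereas $y=L_Nx$ consists of $N$ constraints. The S-lemma \cite{PT} needs quadratic data. Augmented Lagrangians \cite{Roc} close the gap in great generality, but their subproblems are not separable. For convex regularized least squares, many structured matrices are known to behave like rotationally invariant random ones \cite{DSL}. This analogy would predict a positive gap here, since random orthogonal matrices have one (Example~\ref{ex:haar}).

Our contribution is Theorem~\ref{thm:main}. Let $f$ be continuous on $[0,1]\times A$ for a compact set $A\subset\R$, and infinite elsewhere. Let $g$ be a multiple of $y^2$ plus a continuous function that is uniformly Lipschitz in $y$. Let $L_N$ be a cyclic convolution whose symbol is \emph{pseudorandom}: finitely many shifts of it are asymptotically independent, with a rotation invariant law (Definition~\ref{def:pseudo}). Then
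\[
P_N-D_N\longrightarrow0,
\]
where $D_N$ is the $\lsc$-dual value. This value is given by a convex program in which the conjugates are computed coordinate by coordinate. Thus \eqref{SP} has $\eps$-saddle points for all large $N$. Once the dual problem is solved, a randomized algorithm finds a certified global $\eps$-minimizer, and its expected number of applications of $L_N$ is bounded independently of $N$. The theorem covers random convolutions \cite{Rom}, the finite Radon transform, and the cosine and Walsh--Hadamard transforms of finite fields with their eigenvalue on constants set to $1$. It gives no rate of convergence, and it does not assert that the iterations of \cite{BT} converge.

The proof rests on Theorem~\ref{thm:fourier}: for any two centred laws $\mu,\nu$ on $\R^r$ with the same covariance, every large finite field carries a function whose values are distributed nearly as $\mu$ and whose Fourier transform is distributed nearly as $\nu$. The closest results known to us concern functions that the transform nearly reproduces. Marinari, Parisi and Ritort \cite{MPR} found binary ground states of the sine transform from Legendre symbols. Schmidt \cite{Sch} proved the Patterson--Wiedemann conjecture by choosing fields in which certain normalized Gauss sums are close to $1$. Ultraflat Littlewood polynomials \cite{OAI} control the modulus of the transform uniformly on the circle; that result neither contains ours nor follows from it. The new step here is an iteration which makes the Fourier transform imitate an arbitrary symmetric orthogonal matrix. Its arithmetic input is Katz's independence of Gauss sums \cite{Ka88,Ka90}.

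Section~\ref{sec:pre} introduces the dual problem and pseudorandom convolutions. In Section~\ref{sec:transfer} we show that they imitate convolutions on a fixed finite group. In Section~\ref{sec:laws} we prescribe the values of a vector and of its image. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:ex} contains examples and an application to binary tomography.

\section{Preliminaries}\label{sec:pre}
We write $\Z_N=\Z/N\Z$, $\T=\R/\Z\equiv[0,1)$ and $e(s)=\exp(2\pi is)$. Finite sets carry the uniform probability, and $\avg$ is the corresponding mean. Functions on a finite set, including vectors of $\R^N=\R^{\Z_N}$, have the norm $\|x\|^2=\avg_t|x_t|^2$, and $\law(x)$ is the distribution of their values. The quadratic Wasserstein distance is denoted by $W_2$. A \emph{step map} on $\T^d$ is a map that is constant on the cells of a finite partition into half-open boxes with rational endpoints.

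A map $\alpha:\Omega'\to\Omega$ between finite sets is \emph{$\eps$-uniform} if it takes each value with probability between $(1-\eps)/|\Omega|$ and $(1+\eps)/|\Omega|$. In that case
\begin{equation}\label{eq:unif}
\|h\circ\alpha\|^2\le(1+\eps)\|h\|^2,\qquad |\avg h\circ\alpha-\avg h|\le\eps\|h\|.
\end{equation}
For $\eps\le1$, a composition of two $\eps$-uniform maps is $3\eps$-uniform.

\subsection{The \texorpdfstring{$\lsc$}{Phi}-Dual Problem}
\begin{assumption}\label{ass}
\
\begin{enumerate}[label=(\roman*)]
\item The set $A\subset\R$ is compact and has at least two points. The function $f$ is finite and continuous on $[0,1]\times A$ and equals $+\infty$ elsewhere.
\item $g(s,y)=cy^2+g_0(s,y)$, where $c\in\R$ and $g_0:[0,1]\times\R\to\R$ is continuous and Lipschitz in $y$, uniformly in $s$.
\end{enumerate}
\end{assumption}
For a continuous function $b$, condition (ii) allows $(y-b(s))^2$, $(|y|-b(s))^2$, $|y^2-1|$ and the squared distance to any compact set.

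The $\lsc$-conjugate of $F$ is $F^*_\Phi(\phi)=\sup_x\{\phi(x)-F(x)\}$. We use the fully split dual problem
\begin{equation}\label{DP}
D_N=\sup_{\phi,\psi\in\lsc}\Big\{\inf_{x\in\R^N}\big[\phi(x)+\psi(L_Nx)\big]-(F_N)^*_\Phi(\phi)-(G_N)^*_\Phi(\psi)\Big\}.\tag{DP}
\end{equation}
The expression in braces is concave in $(\phi,\psi)$ and is at most $\inf_x\mathcal L(x,\psi)$. Moreover $\mathcal L(x,\psi)\le F_N(x)+G_N(L_Nx)$. Hence
\begin{equation}\label{eq:weak}
D_N\le\sup_\psi\inf_x\mathcal L(x,\psi)\le P_N.
\end{equation}
For a random vector $x$ with finitely many values, put $\mom(x)=(\E x,\E\|x\|^2)$.

\begin{proposition}\label{prop:mom}
Let Assumption~\ref{ass} hold and let $L_N\ne0$. The supremum in \eqref{DP} is attained, and
\[
D_N=\inf\big\{\E F_N(x)+\E G_N(y):\ \mom(x)=\mom(\tilde x),\ \mom(y)=\mom(L_N\tilde x)\big\},
\]
where $x,\tilde x,y$ are random vectors with finitely many values.
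\end{proposition}
\begin{proof}
Let $v(p,p')$ be the same infimum under the constraints $\mom(\tilde x)-\mom(x)=p$ and $\mom(L_N\tilde x)-\mom(y)=p'$. Mixing distributions shows that $v$ is convex. At $(p,p')=0$ the constraints bound $\E\|y\|^2$, so $v(0)>-\infty$.

Fix a nonconstant random vector $x\in A^N$ and a vector $z$ with $L_Nz\ne0$. Vectors $\tilde x=m\pm sz$ and $y=m'\pm s'z$, with fair random signs, realize every $(p,p')$ near $0$. So $0$ is interior to the domain of $v$, and $v$ is subdifferentiable there. Linear forms in $\mom(x)$ are the expressions $\E\phi(x)$ with $\phi\in\lsc$. Therefore
\[
v(0)=\max_{\phi,\psi}\ \inf_{x,\tilde x,y}\E\big[F_N(x)-\phi(x)+G_N(y)-\psi(y)+\phi(\tilde x)+\psi(L_N\tilde x)\big]=D_N.\qedhere
\]
\end{proof}

\subsection{Pseudorandom Convolutions}
A \emph{convolution} on a finite abelian group is an operator that multiplies each character $\chi$ by a number $\lambda(\chi)$, its \emph{symbol}. It is real if $\lambda(\bar\chi)=\overline{\lambda(\chi)}$, and orthogonal if also $|\lambda|=1$. On $\Z_N$ we write $\lambda(k)$ for the symbol at the character $t\mapsto e(kt/N)$. The length $N$ runs through any sequence tending to infinity.

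\begin{definition}\label{def:pseudo}
Let $\vartheta\neq\delta_0$ be a rotation invariant probability measure on $\C$ with compact support. Let $\sigma_-$ and $\sigma_+$ be the least and the greatest modulus on $\supp\vartheta$. Real convolutions $L_N$ on $\Z_N$, with symbols $\lambda_N$, are \emph{$\vartheta$-pseudorandom} if
\begin{enumerate}[label=(\alph*)]
\item $\sigma_-\le|\lambda_N(k)|\le\sigma_+$ for all $k$;
\item for every $r\geq1$ and every continuous function $\zeta$ on $\C^r$,
\[
\avg_{k\in\Z_N}\zeta\big(\lambda_N(k+\rho_1),\dots,\lambda_N(k+\rho_r)\big)\longrightarrow\int\zeta\,d\vartheta^{\otimes r},
\]
uniformly over distinct $\rho_1,\dots,\rho_r\in\Z_N$.
\end{enumerate}
\end{definition}

\begin{example}[Random convolutions]
Draw $\lambda_N(k)$, $0<k<N/2$, independently from $\vartheta$. Extend by conjugate symmetry and put $\lambda_N(k)=\sigma_+$ if $2k=0$. Almost surely the sequence is $\vartheta$-pseudorandom. Indeed, the average in (b) has expectation $\int\zeta\,d\vartheta^{\otimes r}+O(1/N)$, and each variable affects it by $O(1/N)$. By the bounded differences inequality, a fixed deviation has probability exponentially small in $N$. We take a union bound over the at most $N^r$ tuples of shifts and apply the Borel--Cantelli lemma to a countable dense family of functions $\zeta$.

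The uniform law on the unit circle gives the random phase filters of \cite{Rom}. An additional atom at $0$ deletes a random fraction of the frequencies.
\end{example}

For deterministic examples, let $e_Q$ be the canonical additive character of the field $\F_Q$, and let $\mathfrak g(\chi)=\sum_{t\ne0}\chi(t)e_Q(t)$ be the Gauss sum of a multiplicative character $\chi$. We use Katz's bound for hypergeometric sums \cite[Section 8.2 and Theorem 8.4.2]{Ka90}. If $r+s\ge1$ and $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s$ are multiplicative characters with $\alpha_i\ne\beta_j$ for all $i,j$, then for every $t\in\F_Q^\times$
\begin{equation}\label{eq:katz}
\Big|\sum_{\substack{x_i,y_j\in\F_Q^\times\\x_1\cdots x_r=ty_1\cdots y_s}}\prod_i\alpha_i(x_i)\prod_j\overline{\beta_j}(y_j)\;e_Q\Big(\sum_ix_i-\sum_jy_j\Big)\Big|\le\max(r,s)\,Q^{(r+s-1)/2}.
\end{equation}
The next statement is a variant of \cite[Theorem 9.5]{Ka88}.

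\begin{proposition}\label{prop:gauss}
Let $Q\to\infty$ and let $H\subset\F_Q^\times$ be subgroups with $-1\in H$ and $|H|=o(\sqrt Q)$. On the cyclic group $\F_Q^\times/H$, consider the convolution with symbol $\lambda(1)=1$ and $\lambda(\chi)=\mathfrak g(\chi)/\sqrt Q$ for $\chi\ne1$. These convolutions are orthogonal and pseudorandom for the uniform law on the unit circle.
\end{proposition}
\begin{proof}
For $\chi\ne1$ we have $|\mathfrak g(\chi)|=\sqrt Q$, and $\mathfrak g(\bar\chi)=\overline{\mathfrak g(\chi)}$ because $\chi(-1)=1$. So the convolution is orthogonal.

By Weyl's criterion it suffices to check (b) for nonconstant monomials in which no variable occurs together with its conjugate. Up to an error $O(1/N)$ caused by the trivial character, the average of such a monomial is
\[
Q^{-(r+s)/2}\avg_{\chi|_H=1}\ \prod_{i\le r}\mathfrak g(\chi\alpha_i)\prod_{j\le s}\overline{\mathfrak g(\chi\beta_j)},
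\]
with $\alpha_i\ne\beta_j$. After expanding the Gauss sums, the average over $\chi$ becomes the sum over $t\in H$ of the sums in \eqref{eq:katz}. The displayed quantity therefore has modulus at most $\max(r,s)|H|/\sqrt Q$.
\end{proof}

\begin{example}[Cosine and Walsh--Hadamard transforms]\label{ex:cos}
Let $\Four x(\xi)=q^{-1/2}\sum_{t\in\F_q}e_q(t\xi)x(t)$. This operator is unitary and preserves real even functions. It is the cosine transform on such functions if $q$ is prime, and the Walsh--Hadamard transform if $q=2^n$.

Let $L$ be the convolution of Proposition~\ref{prop:gauss} with $Q=q$ and $H=\{\pm1\}$. Since $\Four\chi=\lambda(\chi)\bar\chi$ for $\chi\ne1$, we have Rader's identity \cite{Rad}
\begin{equation}\label{eq:rader}
\Four x(\xi)=(Lx)(1/\xi)\quad(\xi\ne0),\qquad \Four x(0)=0,
\end{equation}
for all even $x$ with $x(0)=0$ and mean zero. On constants, $L$ is the identity.
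\end{example}

\begin{example}[Finite Radon transform]\label{ex:radon}
Take $Q=q^3$ and $H=\F_q^\times$. Following Singer \cite{Sin}, the quotient is the projective plane over $\F_q$, with $N=q^2+q+1$ points and the lines $\ell_\xi=\{t:\mathrm{Tr}(t/\xi)=0\}$, where $\mathrm{Tr}$ is the trace to $\F_q$. Summing the Gauss sum over each coset of $H$ gives $\mathfrak g(\chi)=q\sum_{t\in\ell_1}\chi(t)$ for $\chi\ne1$. So the convolution of Proposition~\ref{prop:gauss} is the normalized operator of line sums
\begin{equation}\label{eq:radon}
(Lx)(\xi)=\avg x+q^{-1/2}\sum_{t\in\ell_\xi}(x_t-\avg x).
\end{equation}
\end{example}

\section{Imitating a Finite Convolution}\label{sec:transfer}
In this section $(L_N)$ is $\vartheta$-pseudorandom and $\gamma$ is uniformly distributed in $\Z_N^d$. We look at vectors of the form $t\mapsto h(t/N,t\gamma/N)$, with $h$ defined on $\T^{1+d}$. Their frequencies are the numbers $j+n\cdot\gamma$ with $(j,n)\in\Z\times\Z^d$. A vector $n\in\Z^d$ is \emph{primitive} if its coordinates have greatest common divisor $1$.

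The first lemma uses the Cauchy--Schwarz argument of the generalized von Neumann theorem, see \cite{GT}. For Gauss sums, independence along nonproportional forms was proved by Rojas-Le\'on \cite{RL}.

\begin{lemma}\label{lem:indep}
Let $n_0,\dots,n_r\in\Z^d$ be primitive and pairwise nonproportional, and let $J\ge0$. The variables $\lambda_N(j+n_i\cdot\gamma)$, for $|j|\le J$ and $0\le i\le r$, converge jointly in law to independent variables with law $\vartheta$.
\end{lemma}
\begin{proof}
Let $u_i(k)=\zeta_i((\lambda_N(k+j))_{|j|\le J})$, with $\zeta_i$ real and continuous. We must show that $\E\prod_iu_i(n_i\cdot\gamma)$ tends to the product of the integrals of the $\zeta_i$. Since $n_0\cdot\gamma$ is uniform on $\Z_N$, the case $r=0$ is condition (b). By induction on $r$ we may assume that $\zeta_0$ has integral zero, and by scaling that $|u_i|\le1$.

For $1\le i\le r$ choose $w_i\in\Z^d$ with $n_i\cdot w_i=0$ and $b_i:=n_0\cdot w_i\ne0$. Replace $\gamma$ by $\gamma+\sum_iy_iw_i$, with independent uniform $y_i\in\Z_N$. For $i\geq 1$ the factor $u_i$ does not depend on $y_i$. One application of the Cauchy--Schwarz inequality for each $y_i$ gives
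\[
\Big|\E\prod_iu_i(n_i\cdot\gamma)\Big|^{2^r}\le\avg_{y^0,y^1\in\Z_N^r}\ \avg_{k\in\Z_N}\prod_{\omega\in\{0,1\}^r}u_0\Big(k+\sum_{i=1}^rb_iy_i^{\omega_i}\Big).
\]
Outside a proportion $O(1/N)$ of the pairs $(y^0,y^1)$, the shifts $j+\sum_ib_iy_i^{\omega_i}$ are distinct for distinct $(j,\omega)$. For these pairs the inner average tends to zero uniformly, by (b).
\end{proof}

\begin{lemma}\label{lem:torus}
Let $\Gamma$ be a finite abelian group and $\eta>0$. There is a step map $\pi:\T^d\to\Gamma$, carrying Lebesgue measure to the uniform measure, such that
\begin{enumerate}[label=\roman*.]
\item the functions $\chi\circ\pi$, for distinct characters $\chi$ of $\Gamma$, have disjoint Fourier supports;
\item for $\chi\ne1$, the part of $\chi\circ\pi$ with nonprimitive frequencies has $L^2$ norm less than $\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Gamma=\prod_l\Z_{m_l}$ and let $\pi_0(\theta)=(\lfloor m_l\theta_l\rfloor)_l$. If $\chi$ has index $(b_l)$, all frequencies of $\chi\circ\pi_0$ satisfy $n_l\equiv b_l\pmod{m_l}$.

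Let $\pi_1:\T\to\Gamma$ be a surjective step map that vanishes on $[1/2,1)$. For $\chi\ne1$, the function $\chi\circ\pi_1$ has no period $1/l$ with $l\ge2$, since otherwise it would equal $1$ everywhere. Its Fourier support therefore contains a finite set $B_\chi$ with greatest common divisor $1$.

Put $\pi(\theta,s_1,\dots,s_r)=\pi_0(\theta)+\pi_1(s_1)+\dots+\pi_1(s_r)$. The first summand ensures uniformity and (i). The squared moduli of the Fourier coefficients of $\chi\circ\pi$ form a product probability measure with $r$ identical last factors. Under this measure, the probability that all elements of $B_\chi$ occur among the last $r$ coordinates tends to $1$ as $r\to\infty$. This gives (ii).
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $M\ge1$, let $\Gamma$ be a finite abelian group, and let $T$ be a real convolution on $\Z_M\times\Gamma$ whose symbol takes values in $\supp\vartheta$. For every $\eps>0$ there are a step map $\pi:\T^d\to\Gamma$ and $p>0$ with the following property. For all large $N$, with probability at least $p$, the map
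\[
\alpha:\Z_N\to\Z_M\times\Gamma,\qquad \alpha(t)=\big(\lfloor Mt/N\rfloor,\pi(t\gamma/N)\big),
\]
is $\eps$-uniform and satisfies
\[
\|L_N(h\circ\alpha)-(Th)\circ\alpha\|\le\eps\|h\|
\]
for every $h$ such that $h(i,\cdot)$ has mean zero for each $i\in\Z_M$.
\end{proposition}
\begin{proof}
Fix $\eta>0$ and take $\pi$ from Lemma~\ref{lem:torus}. The admissible functions $h$ are spanned by the characters $\omega=(b,\chi)$ with $\chi\ne1$. Let $\tau_\omega$ be the symbol of $T$ and put
\[
H_\omega(s,\theta)=e(b\lfloor Ms\rfloor/M)\,\chi(\pi(\theta)).
\]
The frequencies $(j,n)$ of $H_\omega$ satisfy $j\equiv b\pmod M$, so the functions $H_\omega$ have disjoint Fourier supports. Let $B_\omega$ be the part of the support where $n$ is primitive and $|j|,|n|\le J$. Let $p_\omega$ be the corresponding partial Fourier sum. For large $J$ we have $\|H_\omega-p_\omega\|_{L^2}<\eta$.

For $\delta>0$, consider the event
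\begin{equation}\label{eq:event}
|\lambda_N(j+n\cdot\gamma)-\tau_\omega|<\delta\qquad\text{for all $\omega$ and all }(j,n)\in B_\omega.
\end{equation}
Both operators are real and $B_{\bar\omega}=-B_\omega$. It is therefore enough to impose \eqref{eq:event} when the first nonzero coordinate of $n$ is positive. Distinct primitive vectors of this kind are nonproportional. As $\tau_\omega\in\supp\vartheta$, Lemma~\ref{lem:indep} shows that the probability of \eqref{eq:event} has a positive lower limit.

Let $\Theta(t)=(t/N,t\gamma/N)$. For fixed $(j,n)\ne0$, the probability that $j+n\cdot\gamma=0$ in $\Z_N$ tends to zero. By Weyl's criterion, $\avg_tH(\Theta(t))\to\int H$ in probability for every Riemann integrable $H$. Hence, with probability tending to $1$, the map $\alpha$ is $\eps$-uniform and $\|(H_\omega-p_\omega)\circ\Theta\|<\eta$ for all $\omega$.

Choose $\delta$ so small that \eqref{eq:event} implies $\|(L_N-\tau_\omega)(p_\omega\circ\Theta)\|\le\eta$. Since $H_\omega\circ\Theta=\omega\circ\alpha$, on the intersection of these events we have
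\[
\|L_N(\omega\circ\alpha)-(T\omega)\circ\alpha\|\le(2\sigma_++1)\eta.
\]
Expanding $h$ in characters proves the claim if $(2\sigma_++1)\eta\sqrt{M|\Gamma|}\le\eps$.
\end{proof}

\section{Prescribing the Values of a Vector and of Its Image}\label{sec:laws}
\subsection{From convolutions to symmetric orthogonal matrices}
The Fourier transform of $\F_q$ plays two roles. By \eqref{eq:rader} it is a pseudorandom convolution on the multiplicative group, so it imitates other convolutions. It also diagonalizes the convolutions on the additive group. We alternate between these two facts.

Fix $m\ge2$ and write $[m]=\{1,\dots,m\}$. For a finite set $I$, let $\mathcal X_I$ be the space of real arrays $X$ on $I\times[m]$ all of whose rows sum to zero. Matrices indexed by $I$ act on $\mathcal X_I$ by left multiplication. The condition on the rows ensures that all functions arising below have mean close to zero.

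\begin{definition}
An orthogonal matrix $U$ indexed by $I$ is \emph{realizable} if for every $\eps>0$ there are a finite abelian group $\Gamma$, an orthogonal convolution $T$ on $\Gamma$ and an $\eps$-uniform map $\alpha:\Gamma\to I\times[m]$ such that
\[
(\forall X\in\mathcal X_I)\quad\|T(X\circ\alpha)-(UX)\circ\alpha\|\le\eps\|X\|.
\]
\end{definition}
By \eqref{eq:unif}, a limit of realizable matrices is realizable. If $I$ is an abelian group, every orthogonal convolution $U$ on $I$ is realizable: take $\Gamma=I\times\Z_m$ and $T=U\otimes\mathrm{Id}$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$.

\begin{lemma}\label{lem:step}
Let $U$ be realizable.
\begin{enumerate}[label=\roman*.]
\item For every $\eps>0$ and all large prime powers $q$, there are even $\eps$-uniform maps $\alpha,\beta:\F_q\to I\times[m]$ such that $\|\Four(X\circ\alpha)-(UX)\circ\beta\|\le\eps\|X\|$ for all $X\in\mathcal X_I$.
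\item The matrix $U^\top SU$ is realizable for every sign matrix $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $(\Gamma,T,\alpha_0)$ realize $U$ with accuracy $\eta$. Apply Proposition~\ref{prop:transfer}, with $M=1$ and accuracy $\eta$, to the convolutions $L$ of Example~\ref{ex:cos}. For large $q$ it gives a map $\alpha_1:\F_q^\times/\{\pm1\}\to\Gamma$. Put $\alpha=\alpha_0\circ\alpha_1$. By \eqref{eq:unif}, the means of $X\circ\alpha_0$ and $X\circ\alpha$ are $O(\eta)\|X\|$. Subtracting the first mean and using the proposition, we obtain
\[
\|L(X\circ\alpha)-(UX)\circ\alpha\|=O(\eta)\|X\|.
\]
Set $\beta(\xi)=\alpha(1/\xi)$ for $\xi\ne0$ and define $\alpha(0),\beta(0)$ arbitrarily. Subtracting the second mean and using \eqref{eq:rader} gives (i) with error $(O(\eta)+o(1))\|X\|$. The term $o(1)$ accounts for the point $0$.

For (ii), take $\alpha,\beta$ from (i). Let $\Sigma$ be multiplication by $\xi\mapsto S_{aa}$, where $a$ is the first component of $\beta(\xi)$. This is an even function with values $\pm1$, so $T'=\Four^{-1}\Sigma\Four$ is an orthogonal convolution on the additive group of $\F_q$. The array $X'=U^\top SUX$ lies in $\mathcal X_I$, and $\Sigma((UX)\circ\beta)=(UX')\circ\beta$. Applying (i) to both $X$ and $X'$ yields
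\[
\|T'(X\circ\alpha)-X'\circ\alpha\|=\|\Sigma\Four(X\circ\alpha)-\Four(X'\circ\alpha)\|\le2\eps\|X\|.\qedhere
\]
\end{proof}

The next proof removes unwanted matrix entries by conjugating with signs. The same device is used in dynamical decoupling \cite{VKL}.

\begin{proposition}\label{prop:all}
Every symmetric orthogonal matrix $V$ is realizable.
\end{proposition}
\begin{proof}
Index $V$ by $\Z_n$ and let $I=\Z_n\times\Z_n\times\Z_4$. Let $\mathcal W$ be the set of orthogonal matrices $W$ indexed by $I$ such that $S'W$ is realizable for some sign matrix $S'$. By Lemma~\ref{lem:step}, for $W\in\mathcal W$ and any sign matrix $S$,
\begin{equation}\label{eq:comm}
W^\top SW=(S'W)^\top S(S'W)\ \text{ is realizable},\qquad\text{so}\qquad C_S(W):=SW^\top SW\in\mathcal W.
\end{equation}

Define an antisymmetric convolution $K$ on $I$ by
\[
K_{z,z'}=-K_{z',z}=V_{u-u',\,v'-v}\qquad\text{for }z=(u,v,l),\ z'=(u',v',l+1),
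\]
all other entries being zero. Then $\exp(sK)$ is an orthogonal convolution, so it belongs to $\mathcal W$ for every real $s$. The group $I$ is partitioned into the $2n$ tiles
\[
\{(j+a,j,l):a\in\Z_n\}\cup\{(j,j+b,l+1):b\in\Z_n\},\qquad j\in\Z_n,\ l\in\{0,2\}.
\]
Let $K_0$ be obtained from $K$ by deleting all entries that join different tiles. On each tile it equals $\left(\begin{smallmatrix}0&V\\-V&0\end{smallmatrix}\right)$, so $K_0^2=-\mathrm{Id}$.

Let $S_0$ be the sign matrix with entry $(-1)^l$ at $(u,v,l)$. For a tile $\tau$, let $S_\tau$ be $S_0$ with its signs reversed on $\tau$. If $W(s)=\mathrm{Id}+sB+O(s^2)$ is a curve in $\mathcal W$, then $B$ is antisymmetric and
\[
C_S(W(s))=\mathrm{Id}+s(B-SBS)+O(s^2).
\]
The map $B\mapsto B-SBS$ doubles the entries joining opposite signs and deletes the others. Every nonzero entry of $K$ joins opposite signs of $S_0$. On matrices supported on these entries, $S_\tau$ therefore deletes those with exactly one index in $\tau$ and doubles the rest.

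Start from $\exp(sK)$, apply $C_{S_\tau}$ for every tile, then apply $C_{S_0}$, and rescale $s$. We get a curve in $\mathcal W$ with
\[
W(s)=\mathrm{Id}+sK_0+O(s^2),\qquad S_0W(s)S_0=W(s)^\top.
\]
The second identity holds for every matrix in the image of $C_{S_0}$, and it passes to powers. For matrices satisfying it, $C_{S_0}(W)=W^2$. By \eqref{eq:comm} and induction, $S_0W(s)^{2^k}$ is realizable for all $k\ge1$. Take $s=2^{-k}\pi/2$ and let $k\to\infty$. It follows that
\[
S_0\exp(\pi K_0/2)=S_0K_0
\]
is realizable. This matrix equals $\left(\begin{smallmatrix}0&V\\V&0\end{smallmatrix}\right)$ on each tile.

Finally, let $\kappa:I\to\Z_n$ send both $(j+a,j,l)$ and $(j,j+a,l+1)$ to $a$, for $l\in\{0,2\}$. Its fibres have equal size. Acting on the row index, it satisfies $S_0K_0(X\circ\kappa)=(VX)\circ\kappa$ for $X\in\mathcal X_{\Z_n}$. Composing a realization of $S_0K_0$ with $\kappa$ gives a realization of $V$.
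\end{proof}

\subsection{Value distributions}
We apply $\Four$ to vector-valued functions coordinate by coordinate.

\begin{theorem}\label{thm:fourier}
Let $\mu,\nu$ be probability measures on $\R^r$ with mean zero and the same finite covariance matrix. There are even functions $x_q:\F_q\to\R^r$ such that
\[
W_2(\law(x_q),\mu)+W_2(\law(\Four x_q),\nu)\longrightarrow0
\]
as $q\to\infty$ through all prime powers.
\end{theorem}
\begin{proof}
After restricting to the range of the covariance and changing coordinates, we may assume that the covariance is the identity. Empirical measures of $m$ independent samples converge in $W_2$ as $m\to\infty$. They still converge after being centred and normalized to have identity covariance. By a diagonal argument we may thus assume that $\mu$ and $\nu$ are uniform on lists $x_1,\dots,x_m$ and $y_1,\dots,y_m$.

Let $I$ be the set of pairs $(\tau,\tau')$ of permutations of $[m]$. For $l\le r$, define arrays in $\mathcal X_I$ by
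\[
X^l((\tau,\tau'),j)=x^l_{\tau(j)},\qquad Y^l((\tau,\tau'),j)=y^l_{\tau'(j)}.
\]
The arrays $X=(X^l)_l$ and $Y=(Y^l)_l$ have laws $\mu$ and $\nu$. The inner product of column $j$ of $X^l$ with column $j'$ of $X^{l'}$ is $\delta_{ll'}$ if $j=j'$, and $-\delta_{ll'}/(m-1)$ otherwise. The same holds for $Y$. Every column of $X^l$ is orthogonal to every column of $Y^{l'}$, because $\tau$ and $\tau'$ are independent.

So there is a symmetric orthogonal matrix $V$ that exchanges corresponding columns and fixes the orthogonal complement of their span. It satisfies $VX^l=Y^l$ for all $l$. By Proposition~\ref{prop:all} and Lemma~\ref{lem:step}(i), the functions $x_q=X\circ\alpha$ have the required property when $\eps\to0$ slowly with $q$.
\end{proof}

We now return to a general pseudorandom convolution. For $M\ge1$ let $\Delta_i=[i/M,(i+1)/M)$, and let $\law_i(z)$ be the distribution of $z_t$ over those $t$ with $t/N\in\Delta_i$. The next result allows energy to be moved freely between these intervals. This is why a single quadratic coefficient in each multiplier will suffice.

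\begin{proposition}\label{prop:real}
Let $(L_N)$ be $\vartheta$-pseudorandom. For $i\in\Z_M$, let $\mu_i,\nu_i$ be centred laws on $\R$ with finite variances $v_i,w_i$, the $\mu_i$ being finitely supported. Suppose that
\[
\sigma_-^2\sum_iv_i\le\sum_iw_i\le\sigma_+^2\sum_iv_i.
\]
For every $\eps>0$ there are $p>0$ and a step map $h$ on some $\T^{1+d}$, with values in $\supp\mu_i$ on $\Delta_i\times\T^d$, such that the following holds. For all large $N$, with probability at least $p$, the vector $z_t=h(t/N,t\gamma/N)$ satisfies
\[
(\forall i\in\Z_M)\quad W_2(\law_i(z),\mu_i)\le\eps,\qquad W_2(\law_i(L_Nz),\nu_i)\le\eps.
\]
\end{proposition}
\begin{proof}
Put $v=\sum v_i$ and $w=\sum w_i$. If $v=0$, take $h=0$. Otherwise choose, independently, fair signs $\epsilon,\epsilon'$, indices $\iota,\iota'$ with distributions $(v_i/v)$ and $(w_i/w)$, and $\sigma\in\{\sigma_-,\sigma_+\}$ with $\E\sigma^2=w/v$. If $w=0$, the index $\iota'$ is arbitrary. With $\mathbf e_i$ the coordinate vectors of $\R^M$, the random vector
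\[
Z=\sqrt v\,(\epsilon\,\mathbf e_\iota,\ \epsilon'\sigma\,\mathbf e_{\iota'})\in\R^M\times\R^M
\]
is centred. It has the same covariance as the product of all the $\mu_i$ and $\nu_i$. Theorem~\ref{thm:fourier} gives functions $(x,y):\F_q\to\R^M\times\R^M$ whose law tends to this product, and whose Fourier transform has law tending to that of $Z$. We regard $x$ and $y$ as real functions on $\Z_M\times\F_q$.

At each character $\omega$ of this group, choose $\tau_\omega\in\supp\vartheta$ minimizing $|\hat y(\omega)-\tau_\omega\hat x(\omega)|$, where the hat denotes a Fourier coefficient. We can arrange that $\tau_{\bar\omega}=\overline{\tau_\omega}$. Indeed, if $\omega=\bar\omega$, both coefficients are real, and a real minimizer exists by rotation invariance. Let $T$ be the real convolution with symbol $\tau$.

If $(u,u')$ is a possible value of $Z$, the Fourier coefficients of $u$ on $\Z_M$ do not vanish. The ratios $\hat u'(b)/\hat u(b)$ have modulus $\sigma_-$ or $\sigma_+$, so they lie in $\supp\vartheta$. The mean square distance from $\Four(x,y)(\xi)$ to the set of values of $Z$ tends to zero. Comparing $\tau$ with the ratios at a nearest such value, and using Parseval's identity, we get
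\[
\|Tx-y\|\to0\qquad(q\to\infty).
\]

Round $x(i,\cdot)$ to the nearest point of $\supp\mu_i$, and call the result $x'$. Let $x''$ be obtained by subtracting from each $x'(i,\cdot)$ its mean. Then $\|x-x'\|$ and $\|x'-x''\|$ tend to zero as well. Fix a large $q$, and apply Proposition~\ref{prop:transfer} to $T$ with $\Gamma=\F_q$ and a small accuracy $\eta\leq 1$. The vector $z=x'\circ\alpha$ has the required form, and
\[
\|L_Nz-y\circ\alpha\|\le\sqrt2\,\sigma_+\|x'-x''\|+\eta\|x''\|+\sqrt2\,\|Tx''-y\|.
\]
Since $\alpha$ is $\eta$-uniform, $\law_i(z)$ and $\law_i(y\circ\alpha)$ approach the laws of $x'(i,\cdot)$ and $y(i,\cdot)$ in $W_2$ as $\eta\to0$. Choosing first $q$ large and then $\eta$ small completes the proof.
\end{proof}

\section{\texorpdfstring{$\lsc$}{Phi}-Primal-Dual Algorithm and the Duality Gap}\label{sec:main}
Fix a countable dense set $A_0\subset A$. There are countably many step maps from tori $\T^{1+d}$, $d\ge1$, to $A_0$. We list them as $h_j:\T^{1+d_j}\to A_0$, $j\ge1$.

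\begin{algorithm}[H]\caption{$\lsc$-Primal-Dual Rounding}\label{alg}
\textbf{Initialize:} Choose $\eps>0$.\\
\textbf{Dual step:} Solve \eqref{DP} to obtain $D_N$ and an optimal pair $(\phi,\psi)$.\\
\textbf{Primal step:} For $k=1,2,\dots$ and $j=1,\dots,k$,
\begin{itemize}
\item draw $\gamma\in\Z_N^{d_j}$ uniformly and put $x_t=h_j(t/N,t\gamma/N)$;
\item \textbf{if} $F_N(x)+G_N(L_Nx)\le D_N+\eps$, \textbf{return} $(x,\psi)$.
\end{itemize}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $f,g$ satisfy Assumption~\ref{ass} and let $(L_N)$ be $\vartheta$-pseudorandom.
\begin{enumerate}[label=\roman*.]
\item $P_N-D_N\to0$ as $N\to\infty$.
\item For every $\eps>0$ there are $N_0$ and $C$ such that, for $N\ge N_0$, Algorithm~\ref{alg} stops after testing at most $C$ vectors in expectation. The returned $x$ is a global $\eps$-minimizer of \eqref{CP}, and $(x,\psi)$ is an $\eps$-saddle point of \eqref{SP}:
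\[
\sup_{\psi'\in\lsc}\mathcal L(x,\psi')-\inf_{x'}\mathcal L(x',\psi)\le\eps.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eps>0$. We prove the following claim: \emph{every subsequence of lengths $N$ has a further subsequence along which one fixed map $h_j$ passes the test of Algorithm~\ref{alg} with probability bounded away from zero.}

The claim implies the theorem. Indeed, it gives a number $k$ such that for every $N\ge k$ some $h_j$ with $j\le k$ passes with probability at least $1/k$. Otherwise, choosing an exceptional $N_k\geq k$ for each $k$ would contradict it. Every round from the $k$-th onwards then succeeds with probability at least $1/k$, which bounds the expected number of tests. The other assertions follow from the stopping rule and the inequalities leading to \eqref{eq:weak}.

\emph{Step 1: a limit of the dual problems.} Pass to a subsequence along which $\lambda_N(j)$ converges for each $j\in\Z$. Let $\Lambda$ be the bounded Fourier multiplier on $L^2(\T)$ with the limiting symbol. Identify $u\in\R^N$ with the function $s\mapsto u_{\lfloor Ns\rfloor}$. If $u_N\to u$ weakly in $L^2$, then $L_Nu_N\to\Lambda u$ weakly, as one sees on each Fourier coefficient. The same holds for strong convergence, by approximating $u$ with trigonometric polynomials.

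Take random vectors $x,\tilde x,y$ that are optimal within $1/N$ in Proposition~\ref{prop:mom}. The numbers $\E\|y\|^2\le\sigma_+^2\max_{a\in A}a^2$ are bounded. Let $t$ be uniform and independent of these vectors. Along a further subsequence, $\E\|y\|^2\to\mathcal E$, and the laws of $(t/N,x_t)$ and $(t/N,y_t)$ converge weakly to measures $\mu=ds\,\mu_s$ and $\nu=ds\,\nu_s$. Functions of linear growth are uniformly integrable under these laws. Thus
\begin{equation}\label{eq:R}
D_N\to R:=\int f\,d\mu+\int g_0\,d\nu+c\,\mathcal E.
\end{equation}
Also $\E x$ and $\E y$ converge weakly in $L^2$ to the functions $m(s)$ and $m'(s)$ given by the means of $\mu_s$ and $\nu_s$. Since $\E y=L_N\E x$, we have $m'=\Lambda m$. Put
\[
v=\int\Var(\mu_s)\,ds,\qquad v'=\int\Var(\nu_s)\,ds,\qquad w=\mathcal E-\|m'\|^2.
\]
Lower semicontinuity of the second moment gives $v'\le w$. Choose deterministic $u_N\in\R^N$ with $u_N\to m$ strongly. Expanding the squares and using the moment constraints, we find
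\[
\E\|\tilde x-u_N\|^2\to v,\qquad \E\|L_N(\tilde x-u_N)\|^2\to w.
\]
By condition (a) of Definition~\ref{def:pseudo},
\begin{equation}\label{eq:var}
\sigma_-^2v\le w\le\sigma_+^2v.
\end{equation}

\emph{Step 2: reduction to finitely many laws.} For $M\ge1$, let $\mu_i,\nu_i$ be the averages of $\mu_s,\nu_s$ over $s\in\Delta_i$. Replace each $\mu_i$ by a finitely supported law on $A_0$ at $W_2$-distance at most $1/M$. Let $m_M,m_M'$ be the step functions formed by the means of these laws, and let $v_M,v_M'$ be the averages over $i$ of their variances. As $M\to\infty$, we have $m_M\to m$ and $m_M'\to m'$ in $L^2$. Hence $v_M\to v$ and $v_M'\to v'$. By dominated convergence,
\begin{equation}\label{eq:costs}
\avg_i\int f(i/M,\cdot)\,d\mu_i\to\int f\,d\mu,\qquad \avg_i\int g_0(i/M,\cdot)\,d\nu_i\to\int g_0\,d\nu.
\end{equation}

Let $w_M$ be the point of $[\sigma_-^2v_M,\sigma_+^2v_M]$ nearest to $w$. By \eqref{eq:var}, $w_M\to w$. For large $M$ we modify the $\nu_i$, keeping their means, so that their average variance is exactly $w_M$.
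\begin{itemize}
\item If $v_M'>w_M$, contract each $\nu_i$ towards its mean by the factor $\sqrt{w_M/v_M'}$. The average displacement is at most $\sqrt{v_M'}-\sqrt{w_M}$.
\item If $v_M'\le w_M$, add independent noise that equals each of $\pm M$ with probability $(w_M-v_M')/(2M^2)$ and is zero otherwise. The average displacement is at most $w_M/M$.
\end{itemize}
As $v'\le w$, the displacement tends to zero in both cases. Since $g_0$ is Lipschitz in $y$, \eqref{eq:costs} remains true. In addition,
\begin{equation}\label{eq:energy}
\avg_i\int y^2\,d\nu_i=\|m_M'\|^2+w_M\to\mathcal E,\qquad \|\Lambda m_M-m_M'\|\to0.
\end{equation}

\emph{Step 3: the primal vector.} Apply Proposition~\ref{prop:real}, with accuracy $\eta$, to the centred versions of $\mu_i,\nu_i$. On the event of probability at least $p$ which it provides, put
\[
x^\circ_t=m_M(t/N)+z_t,\qquad y^\circ_t=m_M'(t/N)+(L_Nz)_t.
\]
Then $x^\circ_t=h_j(t/N,t\gamma/N)$ for an index $j$ independent of $N$. The laws $\law_i(x^\circ)$ and $\law_i(y^\circ)$ are within $\eta$ of $\mu_i$ and $\nu_i$ in $W_2$. Moreover $\|L_Nx^\circ-y^\circ\|\to\|\Lambda m_M-m_M'\|$ as $N\to\infty$.

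The functions $G_N$ are Lipschitz on bounded sets, uniformly in $N$, and $f$ is uniformly continuous. Since $g_0$ is continuous and has linear growth, there are numbers $\delta_M\to0$ with
\[
|g_0(s,y)-g_0(i/M,y)|\le\delta_M(1+y^2)\qquad(s\in\Delta_i,\ y\in\R).
\]
Choose first $M$ large, then $\eta$ small, and finally $N$ large. By \eqref{eq:costs}, \eqref{eq:energy} and \eqref{eq:R},
\[
F_N(x^\circ)+G_N(L_Nx^\circ)\le R+\eps/2\le D_N+\eps.
\]
This proves the claim.
\end{proof}

\begin{remark}
The constants $N_0$ and $C$ depend on $\eps$, $f$, $g$ and the sequence $(L_N)$. We have no useful bound for them, since each use of Lemma~\ref{lem:step} passes to a much larger field. Algorithm~\ref{alg} shows that near-minimizers can be recovered from the dual value; it is not proposed as a practical method.
\end{remark}

For homogeneous data the limit is the $\lsc$-dual value of a problem on the real line.

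\begin{corollary}\label{cor:scalar}
In Theorem~\ref{thm:main}, suppose that $f,g$ do not depend on $s$, and that the $L_N$ are orthogonal and fix constants, as in Examples~\ref{ex:cos} and \ref{ex:radon}. Then
\[
\lim_{N\to\infty}P_N=D:=\sup_{a,u\in\R}\Big\{\min_{x\in A}\big[f(x)-ax^2+ux\big]+\inf_{y\in\R}\big[g(y)+ay^2-uy\big]\Big\}.
\]
\end{corollary}
\begin{proof}
The multiplier $\psi(y)=-a\|y\|^2+u\avg y$ satisfies $\psi\circ L_N=\psi$. Taking $\phi=-\psi$ gives $D_N\ge D$. Restricting Proposition~\ref{prop:mom} to random constant vectors gives $D_N\le D_1$, where $D_1$ is the value for $N=1$ and $L_1=\mathrm{Id}$. By \eqref{eq:weak}, $D_1\le D$. So $D_N=D$ for all $N$.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Toy Examples}
In this subsection $A=\{-1,1\}$ and $f=0$ on $A$. The examples show that none of the main hypotheses can simply be dropped.

\begin{example}[Linear multipliers and the identity]
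Let $g(y)=y^2+\mathrm{dist}(y,\{-2,0,2\})^2$ and let $L_N$ be orthogonal. With linear multipliers the dual value is $0$, because the convex envelopes of $F_N$ and $G_N$ are nonnegative and vanish at the origin.

In Proposition~\ref{prop:mom} we have $\E\|y\|^2=1$, so $D_N\ge1$. Equality is attained by uniform signs $x=\tilde x$ and coordinates $y_t$ equal to $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Thus $P_N\to1$ for pseudorandom orthogonal convolutions. For $L_N=\mathrm{Id}$ we have $P_N=2$.
\end{example}

\begin{example}[Random orthogonal matrices]\label{ex:haar}
Let $g(y)=(|y|-1)^2$ and let $L_N$ be Haar distributed in the orthogonal group. Uniform signs $x=\tilde x$ and $y$ show that $D_N=0$. On the other hand, $P_N=2-2\max\langle L_Nx,y\rangle$, the maximum being over $x,y\in\{-1,1\}^N$. For each pair, $\langle L_Nx,y\rangle\ge\rho$ has probability at most $(1-\rho^2)^{(N-1)/2}$. A union bound over the $4^N$ pairs, with $\rho=0.97$, gives $P_N\ge0.06$ with probability tending to $1$.
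\end{example}

\begin{example}[Rough data]
Let $L_N$ be any orthogonal matrices, and replace $G_N$ by $\avg_t\big||y_t|-b_t\big|$, where the $b_t$ are independent and uniform on $[0,\sqrt3]$. Proposition~\ref{prop:mom} holds with the same proof. Uniform signs $x=\tilde x$ and $y=\pm b/\|b\|$ show that $D_N\to0$ in probability.

For fixed $x$, the volume of an $\ell_1$ ball shows that $G_N(L_Nx)\le\eta$ has probability at most $(2\exp(1)\eta/\sqrt3)^N$. A union bound over $x$ gives $P_N\ge0.1$ with probability tending to $1$. So the theorem does not extend to data that depend arbitrarily on the coordinate.
\end{example}

\subsection{Application}
Consider binary tomography in the projective plane over $\F_q$. An image is a set $B$ of points, and its projections are the line sums $|B\cap\ell|$. The density of $B$ determines their mean and variance, because the operator \eqref{eq:radon} is orthogonal. Asymptotically, their histogram satisfies no other constraint.

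\begin{corollary}
Let $0<\beta<1$ and let $\nu$ be any centred law on $\R$ with variance $\beta(1-\beta)$. There are point sets $B_q$ in the projective planes over $\F_q$, with densities $\beta_q\to\beta$, such that the distribution of
\[
\frac{|B_q\cap\ell|-(q+1)\beta_q}{\sqrt q}
\]
over all lines $\ell$ converges to $\nu$ in $W_2$, as $q\to\infty$ through all prime powers.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:real} to Example~\ref{ex:radon}, with $M=1$, $\mu_0=\beta\delta_{1-\beta}+(1-\beta)\delta_{-\beta}$ and $\nu_0=\nu$, letting $\eps\to0$ slowly. The resulting vectors are $z=\mathbf 1_{B_q}-\beta$, and $\avg z\to0$. By \eqref{eq:radon}, the displayed quantity is $Lz-\avg z$.
\end{proof}

\end{document}
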